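# Inference on Dose-Response Curves Without Positivity When the Treatment Variation Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

When positivity fails, a dose-response curve can be recovered under an extrapolation condition by integrating localized derivative effects. Existing theory for this approach holds the distribution of the treatment and covariates fixed. We let the treatment vary only on a scale $\delta$ given the covariates, where $\delta$ may tend to zero and the conditional treatment density may be rough or vanish at its edges. For a $\beta$-Hölder outcome regression with $\beta\ge2$, under a thickness condition on the support and a condition on the marginal treatment density, we prove sup-norm upper and lower bounds for the curve and its derivative. With $d<2\beta-2-1/\beta$ covariates the bounds match, including logarithmic factors, and uniformly consistent estimation is possible exactly when $n\delta^2\to\infty$. The rate for the curve then depends on a truncated Fisher-type information of the treatment, while the rate for the derivative does not. Our estimators use neither this information nor $\delta$. Given a Hölder bound on the regression and homoscedastic errors with four moments, the accompanying bootstrap bands have at least nominal asymptotic coverage uniformly over all designs on the unit cube. Their width is of optimal order whenever the bounds match.

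**Keywords:** Causal inference; dose-response curve; positivity; weak identification; minimax rate; confidence band.

## 1 Introduction

Let $Y(t)$ be the potential outcome under level $t$ of a continuous treatment $T$, and let $S\in\mathbb R^d$ be a vector of confounders. The effect of the treatment is summarized by the dose-response curve $m(t)=\mathbb E[Y(t)]$ and its derivative $\theta(t)=m'(t)$. Most methods for these curves assume positivity, which requires every treatment level to be possible at every covariate value. Positivity typically fails in the model

$$T=f(S)+\delta E,\qquad E\perp\!\!\!\perp S,\qquad |E|\le1,\tag{1}$$

where the data lie in a tube of half-width $\delta$ around the graph of $f$.

Zhang, Chen and Giessing (2024) replace positivity by an extrapolation condition, estimate $\theta$ near the observed data, and integrate. Their main theorem gives sup-norm rates and bootstrap bands for a fixed distribution whose joint density is bounded away from zero on a regular support. With local quadratic fitting, the 2024 bound is at best $(\log n/n)^{2/(d+7)}$. The revised paper (Zhang et al., 2026) reports the one-dimensional nonparametric rate for the integral estimator. When $\delta=0$, the curve is not identified and they give bounds instead.

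These results leave open what happens between a fixed $\delta$ and $\delta=0$. That range matters for exposures such as air pollution, which location nearly determines. We extend their theorem to it. Our contributions are as follows.

1. **Estimation.** Section 2 proposes weighted versions of the integral and localized derivative estimators. They need no estimate of $f$, $\delta$, the support, or the conditional treatment density.

2. **Rates.** Under Assumptions A1–A3 below, Theorems 1 and 2 give upper and lower bounds in every dimension. They match when $d<2\beta-2-1/\beta$, where $\beta\ge2$ is the smoothness of the outcome regression. For example, under this restriction and model (1) with uniform $E$, the minimax sup-norm rate for $m$, for $\delta$ between $n^{-1/2}$ and a small constant, is
$$\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}}+\delta^{-\frac{\beta+1}{2\beta+1}}\,n^{-\frac{\beta}{2\beta+1}}+\frac1{\delta\sqrt n}.$$
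The middle term is absent when the density of $E$ is proportional to $(1-x^2)^\kappa$ with $\kappa>1$. Thus the variance of the treatment variation does not determine the rate.

3. **Inference.** Given $\beta$ and a Hölder bound, Theorem 3 provides bands whose coverage falls short of the nominal level by at most $O(n^{-1/5}\log^2n)$. This needs only A1 and A2. Under A3, the expected width obeys the upper bound of Theorem 1.

### 1.1 Other Related Work

Zhang and Chen (2025) develop weighting and doubly robust estimators of $\theta$ without positivity under additive confounding. Verdinelli and Wasserman (2026) drop the extrapolation condition and estimate bounds on $m$. Minimax bounds that track the degree of overlap are given by Kim and Wang (2026) for integrated error under a relative overlap condition, and by Tamano (2026) for a binary treatment.

Our weights follow the minimax linear approach of Donoho (1994), and our bands allow for worst-case bias as in Armstrong and Kolesár (2018). Bounding an optimized criterion by evaluating it at population weights is an idea used by Hirshberg and Wager (2021). Mou et al. (2023) characterize the risk of scalar linear functionals over reproducing kernel Hilbert spaces without overlap. Integration by parts against the treatment score comes from average derivative estimation (Härdle and Stoker, 1989), and trimming under infinite information is studied by Khan and Tamer (2010). At a sharp edge, integration by parts leaves a surface integral of the kind treated by Chen and Gao (2025). Our contribution is the explicit sup-norm rate for the whole curve, uniformly in the scale and shape of the treatment variation.

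### 1.2 Notation

We observe i.i.d. copies $(Y_i,X_i)$, $i=1,\dots,n$, where $X=(T,S)\in[0,1]^D$ and $D=d+1$. The law of $X$ is called the design. We write $\mathrm P$ and $\mathbb P_n$ for the population and empirical measures, and $F$ and $F_n$ for the corresponding distribution functions of $T$. Put $m^{(0)}=m$ and $m^{(1)}=\theta$. The variables $Z_1,\dots,Z_n$ are independent standard normals, independent of the data.

The class $\mathcal H^\gamma$ consists of functions on $[0,1]^D$ whose derivatives of order at most $k=\lceil\gamma\rceil-1$ are bounded by one, and whose derivatives of order $k$ are $(\gamma-k)$-Hölder with constant one.

Fix $\mathcal T'=[t_-,t_+]$ with $t_-<t_+$, and $h_0>0$ such that $\mathcal T''=[t_--2h_0,t_++2h_0]\subset(0,1)$. The supremum norm over $\mathcal T'$ is $\|\cdot\|_{\mathcal T'}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\mathcal T',h_0$ and the quantities $\beta,L,C_0,K$ introduced below. All results hold for $n$ larger than such a constant.

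## 2 Methodology

### 2.1 Basic Setup and Identification

Let $\mu(t,s)=\mathbb E[Y(t)\mid S=s]$, so that $m(t)=\mathbb E[\mu(t,S)]$.

**Assumption A1** (Identification). We have $\mathbb E(Y\mid X)=\mu(X)$, as follows from consistency and unconfoundedness. In addition,

$$\theta(T)=\mathbb E[\partial_t\mu(X)\mid T]\ \text{ almost surely},\qquad \mathbb E(Y)=\mathbb E[m(T)].\tag{2}$$

Condition (2) is the interchangeability, or extrapolation, condition of Zhang et al. (2024). It holds whenever $\mu$ is additive in $t$ and $s$, but we do not assume additivity.

**Assumption A2** (Outcome model). For some $\beta\ge2$ and $L>0$, $\mu/L\in\mathcal H^\beta$. The error $\epsilon=Y-\mu(X)$ satisfies $\mathbb E(\epsilon^2\mid X)=\sigma^2$ and $\mathbb E(\epsilon^4\mid X)\le C_0$, where $\sigma$ is an unknown constant.

### 2.2 Proposed Estimators

Fix $j\in\{0,1\}$. Let $K$ be a smooth kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for integers $1\le k<\beta$. Let $\mathcal G$ be the grid of $n$ equally spaced points in $\mathcal T'$, including the endpoints. The bandwidth $h$ ranges over the numbers $h_02^{-k}\ge1/n$, $k=0,1,\dots$. Define

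$$H_t(u)=\int_{-\infty}^{(u-t)/h}K,\qquad W_t=\begin{cases}F_n-H_t,&j=0,\\ H_t',&j=1.\end{cases}$$

Partition $[0,1]$ into $\lceil\sqrt n\rceil$ bins $I$ of equal length $\Delta$. Let $n_I$ count the $T_i$ in $I$, put $\omega_t(I)=\int_IW_t$, and set

$$\widehat\Lambda_t\phi=\sum_{I:\,n_I>0}\frac{\omega_t(I)}{n_I}\sum_{i:\,T_i\in I}\partial_t\phi(X_i).$$

If $\mu$ were known, $(1-j)\mathbb P_n\mu+\widehat\Lambda_t\mu$ would be a binned version of the integral estimator ($j=0$) or the localized derivative estimator ($j=1$). Lemma A.1 shows that, with high probability, its error is at most $L\,Q(h)$, where

$$Q(h)=\|K\|_1h^{\beta-j}+\max_{t\in\mathcal G}\Bigg[\Delta\int_0^1|W_t|+\sum_{n_I=0}|\omega_t(I)|+4\sqrt{\log n}\Bigg\{\frac1{\sqrt n}+\Big(\sum_{n_I>0}\frac{\omega_t(I)^2}{n_I}\Big)^{1/2}\Bigg\}\Bigg].$$

We approximate this infeasible quantity by a weighted sum of outcomes. For an array $A=\{a_i(t):i\le n,\ t\in\mathcal G\}$, define

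$$\begin{aligned}
B(h,A)&=\max_{t\in\mathcal G}\sup_{\phi\in\mathcal H^\beta}\Big|\sum_ia_i(t)\phi(X_i)-(1-j)\mathbb P_n\phi-\widehat\Lambda_t\phi\Big|,\\
G(A)&=\mathbb E_Z\max_{t\in\mathcal G}\Big|\sum_ia_i(t)Z_i\Big|,\qquad
N(A)=n^{1/15}\Big(\sum_i\max_{t\in\mathcal G}|a_i(t)|^3\Big)^{1/3}.
\end{aligned}$$

These measure the worst-case bias, the noise of the whole curve, and its departure from normality. Let $(\widehat h,\widehat A)$ be a measurable minimizer of

$$\mathcal C(h,A)=Q(h)+B(h,A)+G(A)+N(A).\tag{3}$$

A minimizer exists because, for each $h$, the criterion is finite, convex and coercive in $A$. Our estimator is

$$\widehat m^{(j)}(t)=\sum_{i=1}^n\widehat a_i(t)Y_i,\qquad t\in\mathcal G,$$

extended to $\mathcal T'$ by using the nearest grid point. The weights depend on the data only through $X_1,\dots,X_n$. They use $\beta$, but not $L$ or $\sigma$.

### 2.3 Bootstrap Inference

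1. Choose $k=\lfloor n/2\rfloor$ disjoint pairs $(i,i')$ minimizing $\sum\|X_i-X_{i'}\|$, and set $\widehat\sigma^2=n^{-1/4}+(2k)^{-1}\sum(Y_i-Y_{i'})^2$.
2. Let $\widehat c_{1-\alpha}$ be the $1-\alpha$ quantile of $\max_{t\in\mathcal G}|\sum_i\widehat a_i(t)Z_i|$ given the data.
3. Report the band $\widehat m^{(j)}(t)\pm\widehat q_j$ for $t\in\mathcal T'$, where
$$\widehat q_j=\widehat\sigma\,\widehat c_{1-\alpha}+L\{Q(\widehat h)+B(\widehat h,\widehat A)\}+N(\widehat A).$$

## 3 Asymptotic Theory

### 3.1 Assumptions on the Design

For the rates, suppose that $X$ has a Borel density $p$, vanishing outside $[0,1]^D$, with respect to $dt\,\nu(ds)$. Here $\nu$ is any $\sigma$-finite measure, so $S$ may be discrete or singular. Let $p_T$ be the density of $T$, and fix $\delta\in(0,1]$.

Define the *regularity radius* $R(t,s)$ as the supremum of all $r\in(0,\delta]$ such that $p(\cdot,s)$ is positive and $\log p(\cdot,s)$ is $(1/r)$-Lipschitz on $(t-r,t+r)$. Set $R=0$ if there is no such $r$. The *truncated information* of the design is

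$$J_{\mathrm P}(b)=\mathbb E\big[\{R(X)\vee b\}^{-2}\big],\qquad 0<b\le\delta.$$

Since $|\partial_t\log p|\le1/R$ wherever the left side is defined, this acts as a Fisher information with the score capped at $1/b$. It is finite for every design.

Call $J:(0,\delta]\to(0,\infty)$ a *profile* if $J$ is nonincreasing, $b^2J(b)$ is nondecreasing, and $J(\delta)=\delta^{-2}$. Every profile is continuous, and every $J_{\mathrm P}$ is a profile.

**Assumption A3** (Design).

(a) *Marginal treatment density.* On $[0,1]$, $F(1-F)\le C_0\,p_T$. On $\mathcal T''$, $p_T\le C_0$ and $F(1-F)\ge1/C_0$.

(b) *Thickness at scale $\delta$.* For each $b\in(0,\delta]$ and $\mathrm P$-almost every $x$, the set
$$\mathcal A_{x,b}=\{z\in\mathbb B:\ p(x-bz)\ge p(x)/C_0\}$$
has measure at least $1/C_0$. Here $\mathbb B$ is the segment $[-1,1]\times\{0\}^d$ with length measure. If $\nu$ is Lebesgue measure, $\mathbb B$ may instead be the unit ball of $\mathbb R^D$ with volume measure.

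(c) *Profile.* $J_{\mathrm P}\le C_0J$ on $(0,\delta]$.

Part (a) excludes gaps in the marginal support of $T$, across which $\theta$ could not be integrated. Part (c) only indexes the design, since one can always take $J=J_{\mathrm P}$. Some condition like (b) is needed: with a two-point $E$ in (1), the curve is not identified even though $\mathrm{Var}(E)>0$ (see the note after Lemma B.1).

Let $\mathcal P(\delta,J)$ be the class of models satisfying A1–A3. Both $\delta$ and $J$ may depend on $n$.

### 3.2 Uniform Rates and Their Optimality

Let $b_n$ be the largest $b\in(0,\delta]$ with $nb^{2\beta+2}J(b)\le1$. For $n\delta^2\ge1$, define

$$\begin{aligned}
\rho_0&=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}}+\sqrt{\frac{J(b_n)}n},\\
\rho_1&=\Big(\frac{\log n}n\Big)^{\frac{\beta-1}{2\beta+1}}+\Big(\frac{\log(en\delta^2)}{n\delta^2}\Big)^{\frac{\beta-1}{2\beta-1}}.
\end{aligned}$$

The dimension enters through

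$$r_n=\ell^{\beta-1}+\ell^\beta/\delta,\qquad \ell=(\log^2n/n)^{1/(d+1)}.$$

**Theorem 1** (Uniform rates). For every $d\ge1$, $\delta\in[n^{-1/2},1]$, profile $J$ and $j\in\{0,1\}$,
$$\sup_{\mathcal P(\delta,J)}\mathbb E\big\|\widehat m^{(j)}-m^{(j)}\big\|_{\mathcal T'}\lesssim\rho_j+r_n.$$

**Theorem 2** (Lower bounds). Suppose that $C_0$ exceeds a constant depending only on $\mathcal T'$ and $h_0$. There is a constant $c>0$ such that, for every $d\ge1$, $\delta\in[n^{-1/2},1]$, profile $J$, $j\in\{0,1\}$ and estimator $\widetilde m$, some model in $\mathcal P(\delta,J)$ satisfies
$$\mathrm P\big(\|\widetilde m-m^{(j)}\|_{\mathcal T'}\ge c\rho_j\big)\ge1/3.$$
For $\delta<n^{-1/2}$, the same holds with $\rho_j$ replaced by $1$.

The proofs are in Appendices A and B. Now suppose that

$$d<2\beta-2-1/\beta,\tag{4}$$

which means $d\le3$ for $\beta=3$ and $d\le5$ for $\beta=4$. Then $\ell^{\beta-1}\lesssim n^{-\beta/(2\beta+1)}$ and $\ell^\beta/\delta\lesssim(n\delta^2)^{-1/2}\le\rho_j$. Hence **$\rho_0$ and $\rho_1$ are the minimax rates under (4)**, and the same estimators attain them for all $\delta$ and $J$. For the derivative, $d<2\beta-1$ suffices.

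The definition of $b_n$ and the bound $b^2J(b)\le1$ give
$$(n\delta^2)^{-1/2}\le\sqrt{J(b_n)/n}\le(n\delta^2)^{-1/2}\vee n^{-(\beta-1)/(2\beta)}.$$
So under (4), for any profile, uniformly consistent estimation is possible if and only if $n\delta^2\to\infty$.

**Corollary 1** (Shape of the treatment variation). Fix $\kappa\ge0$. Consider all models satisfying A1, A2, A3(a) and (1), where $E$ has density proportional to $(1-x^2)^\kappa$ on $(-1,1)$. The measurable function $f$ and the law of $S$ are otherwise unrestricted. Assume (4), take $C_0$ as in Theorem 2, and let $n^{-1/2}\le\delta\le\tau$ for a small constant $\tau$. Up to constants that may also depend on $\kappa$, the minimax sup-norm risk is $\rho_1$ for $\theta$, and for $m$ it is
$$\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}}+\frac1{\delta\sqrt n}\times\begin{cases}(1+n\delta^{2\beta})^{\frac{1-\kappa}{2(2\beta+1+\kappa)}},&0\le\kappa<1,\\[2pt] \sqrt{\log(2+n\delta^{2\beta})},&\kappa=1,\\[2pt] 1,&\kappa>1.\end{cases}$$

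The first terms of $\rho_0$ and $\rho_1$ are the rates of a randomized experiment. In the setting of Corollary 1, they are retained exactly under the following conditions.

| Target | Law of $E$ | Required treatment variation |
|---|---|---|
| $m$ | uniform ($\kappa=0$) | $\delta\gtrsim(\log n)^{-\beta/(\beta+1)}$ |
| $m$ | $\kappa>1$ | $\delta\gtrsim n^{-1/(4\beta+2)}(\log n)^{-\beta/(2\beta+1)}$ |
| $\theta$ | any $\kappa$ | $\delta\gtrsim(\log n/n)^{1/(2\beta+1)}$ |

**Remark 1** (Fixed designs). Zhang et al. (2024) assume that $p$ is bounded above and below on its support $\mathcal E$, with bounded derivatives in the interior. They also assume an interior ball condition, and that the $u$-neighborhood of $\partial\mathcal E$ has volume $O(u)$.

The density bounds and the ball condition give A3(b) with a fixed $\delta$. Moreover $R\gtrsim\mathrm{dist}(\cdot,\partial\mathcal E)$, so $\mathrm P(R\le u)\lesssim u$ and $J_{\mathrm P}(b)\lesssim1/b$. With $\beta=3$, which corresponds to local quadratic fitting, Theorem 1 gives $(\log n/n)^{(3-j)/7}+(\log^2n/n)^{2/(d+1)}$. This is faster than $(\log n/n)^{2/(d+7)}$ for every $d$. The comparison uses A3(a), which is not among their stated conditions, and smoothness of $\mu$ on the whole cube.

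### 3.3 Bootstrap Validity

**Theorem 3** (Confidence bands). Let $j\in\{0,1\}$ and $\alpha\in(0,1)$.

(a) Under A1 and A2, for every law of $X$ on $[0,1]^D$,
$$\mathrm P\big(\|\widehat m^{(j)}-m^{(j)}\|_{\mathcal T'}\le\widehat q_j\big)\ge1-\alpha-Cn^{-1/5}\log^2n.$$

(b) In the setting of Theorem 1, $\sup_{\mathcal P(\delta,J)}\mathbb E\,\widehat q_j\lesssim(\rho_j+r_n)/\alpha$.

(c) In the setting of Theorem 2, any band with coverage at least $3/4$ throughout $\mathcal P(\delta,J)$ has expected maximal width $\gtrsim\rho_j$ at some model in that class.

The exponent in (a) does not depend on $d$, whereas the bootstrap approximation error in Zhang et al. (2024) is of order $\{\log^5n/(nh^{d+3})\}^{1/8}$. Their approximation is two-sided, however, while our band may be conservative.

## 4 Discussion

Under A1–A3 and (4), we have determined how the scale and shape of the treatment variation limit inference on a dose-response curve without positivity. Three questions remain.

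1. When (4) fails, our upper and lower bounds may differ by $r_n$.
2. The lower bound that depends on the shape of the treatment density uses non-additive regression functions satisfying (2). We have not determined the rate for $m$ under additive confounding.
3. The estimators use $\beta$, and the bands also use $L$. We have not studied adaptation to these quantities or the numerical solution of (3).

## A Proofs of Theorem 1 and Theorem 3(a,b)

Let $\widehat{\mathcal C}$ be the minimum of (3). We first bound the error by $\widehat{\mathcal C}$. We then bound $\widehat{\mathcal C}$ by constructing weights from the unknown design.

### A.1 From the Criterion to the Error

**Lemma A.1.** Under A1 and A2, Theorem 3(a) holds, $\mathbb E\|\widehat m^{(j)}-m^{(j)}\|_{\mathcal T'}\lesssim\mathbb E\widehat{\mathcal C}$, and $\mathbb E\widehat q_j\lesssim\mathbb E\widehat{\mathcal C}/\alpha$.

*Proof.* Integration by parts gives
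$$(1-j)\mathbb P_nm(T)+\int_0^1W_t\theta=\int H_t'\,m^{(j)}.$$
By Taylor's theorem, the right side is within $L\|K\|_1h^{\beta-j}$ of $m^{(j)}(t)$. Subtracting the left side from $(1-j)\mathbb P_n\mu+\widehat\Lambda_t\mu$ leaves

$$(1-j)\mathbb P_n\{\mu-m(T)\}+\sum_{n_I>0}\frac{\omega_t(I)}{n_I}\sum_{T_i\in I}\{\partial_t\mu(X_i)-\theta(T_i)\}+\Big[\sum_{n_I>0}\frac{\omega_t(I)}{n_I}\sum_{T_i\in I}\theta(T_i)-\int_0^1W_t\theta\Big].$$

The bracket is at most $L\Delta\int_0^1|W_t|+L\sum_{n_I=0}|\omega_t(I)|$ in absolute value, because $\theta$ is bounded by $L$ and is $L$-Lipschitz. By (2), the first term is centered, and the second is centered given $T_1,\dots,T_n$. Apply Hoeffding's inequality and a union bound over at most $n^2$ pairs $(t,h)$. With probability at least $1-4/n$, these two terms are bounded by $3L\sqrt{\log n/n}$ and $3L\{\log n\sum\omega_t(I)^2/n_I\}^{1/2}$. Rounding $t$ to the grid costs at most $L/n$. On this event,

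$$\|\widehat m^{(j)}-m^{(j)}\|_{\mathcal T'}\le L\{Q(\widehat h)+B(\widehat h,\widehat A)\}+M_\epsilon,\qquad M_\epsilon=\max_{t\in\mathcal G}\Big|\sum_i\widehat a_i(t)\epsilon_i\Big|.\tag{5}$$

Off the event, (5) holds with a constant added, because $\int_0^1|W_t|\lesssim1$.

Now condition on the design points. We use the smooth-maximum form of Lindeberg's method (Chatterjee, 2005; Chernozhukov et al., 2013). If $\widehat A=0$, then $M_\epsilon=0$. Otherwise put $\eta=N(\widehat A)/2$, $\lambda=\log(2n)/\eta$, and
$$\Psi(y)=\lambda^{-1}\log\sum_{t\in\mathcal G}(e^{\lambda y_t}+e^{-\lambda y_t}).$$
Then $0\le\Psi(y)-\|y\|_\infty\le\eta$. For $1\le k\le3$, the $k$th derivative of $\Psi$ in direction $a$ is $O(\lambda^{k-1}\|a\|_\infty^k)$. Also $\sum_i\max_t|\widehat a_i(t)|^3=8n^{-1/5}\eta^3$.

Replace the $\epsilon_i$ by $\sigma Z_i$ one at a time. The first two moments agree, so third-order Taylor expansions of $\Psi$ yield
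$$\mathbb E(M_\epsilon\mid X_{1:n})\le\sigma G(\widehat A)+\eta+C\eta\,n^{-1/5}\log^2n\lesssim\widehat{\mathcal C}.$$
With (5) and $Q\ge1/n$, this proves the risk bound.

Next, compose $\Psi$ with a smooth step that rises from $0$ at $\sigma\widehat c_{1-\alpha}+\eta$ to $1$ at $\sigma\widehat c_{1-\alpha}+2\eta$ and has $k$th derivative $O(\eta^{-k})$. The composition has third directional derivative $O(\eta^{-3}\|a\|_\infty^3\log^2n)$. The same replacement gives
$$\mathrm P\{M_\epsilon>\sigma\widehat c_{1-\alpha}+N(\widehat A)\mid X_{1:n}\}\le\alpha+Cn^{-1/5}\log^2n.$$

Given the design points, $\widehat\sigma^2-n^{-1/4}$ has mean in $[\sigma^2,\sigma^2+2L^2]$ and variance $O(1/n)$. Chebyshev's inequality gives $\mathrm P(\widehat\sigma<\sigma)\lesssim n^{-1/2}$, and Theorem 3(a) follows. The width bound follows from $\widehat c_{1-\alpha}\le G(\widehat A)/\alpha$ and $\mathbb E(\widehat\sigma\mid X_{1:n})\lesssim1$. ∎

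It remains to prove $\mathbb E\widehat{\mathcal C}\lesssim\rho_j+r_n$. For the rest of this appendix, A3 holds and $n\delta^2\ge1$.

### A.2 Two Auxiliary Lemmas

The first lemma replaces a derivative by function values without differentiating $p$.

**Lemma A.2.** Let $0<b\le\delta$ and let $v$ be a bounded function of $X$. There are functions $\xi_z$, $z\in\mathbb B$, with $\|\xi_z\|_\infty\lesssim\|v\|_\infty/b$ and $\mathrm P|\xi_z|\lesssim\mathrm P|v|/b$, such that for all bounded $U$ and all $\phi\in\mathcal H^\beta$,
$$\Big|\mathrm P[U(T)v\,\partial_t\phi]-\int_{\mathbb B}\mathrm P[U(T+bz_1)\xi_z\phi]\,dz\Big|\lesssim b^{\beta-1}\,\mathrm P|U(T)v|.$$

*Proof.* Consider the polynomials $q$ on $\mathbb B$ of degree less than $\beta$. By compactness, the measure of $\{|q|\le u\}$ tends to zero as $u\downarrow0$, uniformly over $q$ with unit coefficient norm. By A3(b), the Gram matrix of the monomials on $\mathcal A_{x,b}$ therefore has a uniformly bounded inverse. Inverting it gives a uniformly bounded measurable function $k(x,z)$, vanishing for $z\notin\mathcal A_{x,b}$, such that $\int k(x,z)q(z)\,dz=-\partial_1q(0)$ for all these $q$.

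If $p(x)>0$ and $z\in\mathcal A_{x,b}$, then $x-bz$ lies in the cube. Taylor's theorem gives
$$\partial_t\phi(x)=b^{-1}\int k(x,z)\phi(x-bz)\,dz+O(b^{\beta-1}).$$
Multiply by $Uvp$, integrate, and substitute $y=x-bz$, which preserves $dt\,\nu(ds)$. The claimed inequality follows with
$$\xi_z(y)=b^{-1}k(y+bz,z)\,v(y+bz)\,p(y+bz)/p(y),$$
where $0/0=0$. The density ratio is at most $C_0$ wherever $k\ne0$, which gives the supremum bound. Reversing the substitution gives the bound on $\mathrm P|\xi_z|$. ∎

Write $\|U\|_{BV}$ for the sum of the supremum norm and the total variation of $U$. Part (a) of the next lemma is the reason that no logarithm multiplies $\sqrt{J(b_n)/n}$.

**Lemma A.3.** Let $\gamma\in\{\beta-1,\beta\}$ and let $\xi_1,\dots,\xi_n$ be functions of the design points. Put
$$\mathfrak G=\mathbb E\sup_{\|U\|_{BV}\le1}\ \sup_{\phi\in\mathcal H^\gamma}\Big|\frac1n\sum_iZ_i\,U(T_i)\,\xi_i\,\phi(X_i)\Big|.$$

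(a) $\mathfrak G\lesssim(\mathbb E\,n^{-1}\sum_i\xi_i^2)^{1/2}(n^{-1/2}+\ell^\gamma)$.

(b) Suppose $|\xi_i|\le1$ and $\ell\lesssim h\le h_0$. If each $U$ is restricted to be supported in some subinterval of $\mathcal T''$ of length at most $4h$, then $\mathfrak G\lesssim\sqrt{h\log(e/h)/n}+h\ell^\gamma$.

*Proof.* Condition on the design points. Fix an interval $I$ with $|I|\gtrsim\ell$, and let $s_I^2=n^{-1}\sum_{T_i\in I}\xi_i^2$. Let $\phi_k$ be the piecewise Taylor approximation of $\phi$ on dyadic cubes of side $2^{-k}$, with $\phi_{-1}=0$. Then $\|\phi-\phi_k\|_\infty\lesssim2^{-k\gamma}$. On each cube, $\phi_k-\phi_{k-1}$ is a polynomial whose coefficients in the rescaled monomials are $O(2^{-k\gamma})$. At most $N_k\lesssim2^{kd}(1+2^k|I|)$ cubes meet $I\times[0,1]^d$. Summing over cubes and monomials and applying Cauchy–Schwarz,

$$\begin{aligned}
\mathbb E_Z\sup_\phi\Big|\frac1n\sum_{T_i\in I}Z_i\xi_i\phi(X_i)\Big|
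&\lesssim s_I\sum_{2^{-k}\ge\ell}2^{-k\gamma}\sqrt{\frac{N_k}n}+s_I\ell^\gamma\sqrt{\mathbb P_n(T\in I)}\\
&\lesssim s_I\Big\{n^{-1/2}+\ell^\gamma\sqrt{|I|+\mathbb P_n(T\in I)}\Big\}.
\end{aligned}\tag{6}$$

The last step uses $\sum_{2^{-k}\ge\ell}2^{k(a/2-\gamma)}\lesssim1+\ell^{\gamma-a/2}\log n$ for $a\in\{d,D\}$, together with $\ell^{-D/2}n^{-1/2}\log n=1$.

Order the observations in $I$ by $T_i$. Let $M_I$ be the maximum, over partial sums in this order, of the supremum on the left of (6). Lévy's inequality for independent symmetric summands bounds $\mathbb E_ZM_I$ by twice the left side of (6). By summation by parts, inserting a factor $U(T_i)$ with $\|U\|_{BV}\le1$ gives a sum of absolute value at most $M_I$. Taking $I=[0,1]$ proves (a).

For (b), partition $\mathcal T''$ into intervals $I$ with lengths in $[h,2h]$. The support of each $U$ meets a bounded number of them. As a function of $Z$, $M_I$ is $(s_I/\sqrt n)$-Lipschitz. Gaussian concentration and a union bound give
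$$\mathbb E_Z\max_IM_I\le\max_I\mathbb E_ZM_I+C\max_Is_I\sqrt{\log(e/h)/n}.$$
Finally, $s_I^2\le\mathbb P_n(T\in I)$ and $\mathbb E\max_I\mathbb P_n(T\in I)\le2C_0h+2\mathbb E\|F_n-F\|_\infty\lesssim h$. Here we used $h\gtrsim\ell\ge n^{-1/2}$ and the Dvoretzky–Kiefer–Wolfowitz bound $\mathbb E\|F_n-F\|_\infty^2\lesssim1/n$. ∎

### A.3 Reduction to a Population Problem

Put $h_n=(\log n/n)^{1/(2\beta+1)}$, and note that $h_n\ge n^{-1/5}$. The population version of $W_t$ is the sum of the products $U_tV$ over the following pairs:

- for $j=0$, $(U_t,V)=(1-H_t,F)$ and $(U_t,V)=(-H_t,1-F)$;
- for $j=1$, $(U_t,V)=(H_t',1)$.

In these three cases, let $\mathcal I$ be the union of the bins meeting $[0,t_++h_0]$, $[t_--h_0,1]$ and $[t_--h_0,t_++h_0]$, respectively. Then $U_t$ vanishes on $[0,1]\setminus\mathcal I$ and $\|U_t\|_{BV}\lesssim h^{-j}$. By A3(a), $0\le V\le Mp_T$ on $\mathcal I$, where $M=C_0^2$.

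Let $\bar V$ and $\bar p_T$ denote Lebesgue averages over bins. Set $w=\bar V/\bar p_T$ on $\mathcal I$, with $0/0=0$, and $w=0$ elsewhere. Thus $0\le w\le M$. Define
$$\Lambda_t\phi=\sum_{\text{pairs}}\mathrm P[U_t(T)w(T)\,\partial_t\phi].$$

**Lemma A.4.** If $h\gtrsim h_n\vee\ell$, then
$$\mathbb EQ(h)+\mathbb E\max_{t\in\mathcal G}\sup_{\phi\in\mathcal H^\beta}|\widehat\Lambda_t\phi-\Lambda_t\phi|\lesssim h^{\beta-j}+\ell^{\beta-1}.$$

*Proof.* Let $P_I=\mathrm P(T\in I)$ for each bin. Since $n_I$ is binomial,
$$\mathbb E\sum_{n_I=0}P_I\le\sum_IP_Ie^{-nP_I}\lesssim n^{-1/2},\qquad \mathbb E\sum_{n_I>0}\frac{P_I^2}{n_I}\le\sum_I\mathbb E\frac{2P_I^2}{n_I+1}\le\frac2n.\tag{7}$$
Also $|\omega_t(I)|\lesssim h^{-j}P_I+\Delta\|F_n-F\|_\infty$. Hence $\mathbb EQ(h)\lesssim h^{\beta-j}+h^{-j}\sqrt{\log n/n}\lesssim h^{\beta-j}$.

For the second term, replace $F_n$ by $F$. In both functionals, also replace $U_t$ by the step function $U_t^\flat$ formed from its values at bin midpoints. The cost is $O(\|F_n-F\|_\infty+\Delta h^{-j})$. For each pair, put $v_I=\int_{I\cap\mathcal I}V\le MP_I$. What remains is
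$$\sum_{n_I>0}U_t^\flat(I)\,v_I\Big\{\frac1{n_I}\sum_{T_i\in I}\partial_t\phi(X_i)-\mathbb E(\partial_t\phi\mid T\in I)\Big\},$$
plus a contribution from empty bins, whose expected supremum is $O(h^{-j}n^{-1/2})$ by (7).

Given their bin labels, the observations are independent. Conditional symmetrization bounds the expected supremum of the display by a multiple of $h^{-j}\mathfrak G$, with $\gamma=\beta-1$ and $\xi_i=nv_I/n_I$ for $T_i\in I$.

For $j=0$, Lemma A.3(a) and (7) give $O(n^{-1/2}+\ell^{\beta-1})$. For $j=1$, every bin in $\mathcal I$ has $nP_I\gtrsim\sqrt n$. So $\max_i\xi_i\le2M$ except on an event of probability $O(\sqrt n\,e^{-c\sqrt n})$, whose contribution is negligible because $\xi_i\le n$. Lemma A.3(b) then gives $O(\sqrt{\log(e/h)/(nh)}+\ell^{\beta-1})$. Both bounds are of the required order. ∎

Given functions $g_t$, evaluate (3) at $a_i(t)=\{1-j+g_t(X_i)\}/n$. Use Lemma A.4 and symmetrization for $B$, and the fact that $1\in\mathcal H^\beta$ for $G$. For $h\gtrsim h_n\vee\ell$, this gives

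$$\mathbb E\widehat{\mathcal C}\lesssim h^{\beta-j}+\ell^{\beta-1}+\mathrm{I}+\mathrm{II}+\mathrm{III},\tag{8}$$

where, with suprema over $t\in\mathcal G$ and $\phi\in\mathcal H^\beta$,
$$\mathrm I=\sup_{t,\phi}|\mathrm P(g_t\phi)-\Lambda_t\phi|,\quad
\mathrm{II}=\mathbb E\sup_{t,\phi}\Big|\frac1n\sum_iZ_i(g_t\phi)(X_i)\Big|,\quad
\mathrm{III}=n^{-3/5}\big(\mathrm P\max_t|g_t|^3\big)^{1/3}.$$

### A.4 Weights for the Derivative

Let $h_\delta=\{\log(en\delta^2)/(n\delta^2)\}^{1/(2\beta-1)}\le1$. Choose $h\asymp h_n\vee h_\delta\vee\ell$ and $b=h\wedge\delta$. Apply Lemma A.2 with $v=w$, and put $g_t=\int H_t'(T+bz_1)\xi_z\,dz$.

Since $\mathrm P|H_t'w|\lesssim1$, we have $\mathrm I\lesssim h^{\beta-1}$. Lemma A.3(b), applied for each $z$, and $h\gtrsim n^{-1/5}$ give
$$\mathrm{II}\lesssim\frac1b\sqrt{\frac{\log(e/h)}{nh}}+\frac{\ell^\beta}b,\qquad \mathrm{III}\lesssim\frac{n^{-3/5}}{hb}\lesssim\frac1{b\sqrt{nh}}.$$
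The first term of II is $O(h_n^{\beta-1})$ if $b=h$, and $O(h_\delta^{\beta-1})$ if $b=\delta$. Also $\ell^\beta/b\lesssim r_n$. By (8), $\mathbb E\widehat{\mathcal C}\lesssim\rho_1+r_n$.

### A.5 Weights for the Curve

We integrate by parts where $p$ is regular at scale $b$, and use Lemma A.2 on the rest. Choose
$$h\asymp h_n\vee\ell,\qquad b=b_n\vee(\ell\wedge\delta),\qquad J_b=J(b),\qquad \pi=b^2J_b\le1.$$
Then $1\le J_b\le J(b_n)$, and

$$\Delta\sqrt{J_b}\le\pi,\qquad \pi\ge n^{-1/3}.\tag{9}$$

The first inequality follows from $nb^4J(b)\ge1$. By monotonicity, it suffices to check this and the second inequality at $b=b_n$. If $b_n=\delta$, they follow from $n\delta^2\ge1$ and $\pi=1$. Otherwise $nb_n^{2\beta+2}J(b_n)=1$, which gives the first. Since $b^2\le\pi$, it also gives $1=n\pi b^{2\beta}\le n\pi^{\beta+1}$, and hence the second.

We treat the pair $(U_t,V)=(1-H_t,F)$. The other pair follows by reversing the treatment axis, and the two resulting functions $g_t$ are added.

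*Step 1: trimming the density.* The function $R(\cdot,s)$ is 1-Lipschitz: if $r$ qualifies in its definition at $t$ and $|u|<r$, then $r-|u|$ qualifies at $t+u$. Define
$$\chi=\min\{(R/b-1)_+,1\}^3,\qquad \widetilde p=\chi p,\qquad \widetilde p_T=\int\widetilde p\,d\nu,\qquad \widetilde F(u)=\int_0^u\widetilde p_T.$$
For each $s$, $\widetilde p(\cdot,s)$ is locally Lipschitz and vanishes at $0$ and $1$. Almost everywhere, $|\partial_t\widetilde p|\le7\chi^{2/3}p/(R\vee b)$. By Fubini's theorem, $\widetilde p_T$ is absolutely continuous with derivative $\int\partial_t\widetilde p\,d\nu$. Jensen's inequality and A3(c) give, for $k=2,3$,

$$\int\Big|\frac{\widetilde p_T'}{\widetilde p_T}\Big|^k\widetilde p_T\le\iint\Big|\frac{\partial_t\widetilde p}{\widetilde p}\Big|^k\widetilde p\le7^k\,\mathbb E(R\vee b)^{-k}\lesssim b^{2-k}J_b.\tag{10}$$

In particular, $\|\widetilde p_T'\|_1\lesssim\sqrt{J_b}$. The trimmed mass satisfies

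$$\mathrm P(1-\chi)\le\mathrm P(R<2b)\le4b^2J_{\mathrm P}(b)\lesssim\pi.\tag{11}$$

*Step 2: a regular substitute for $w$.* Put $\widetilde w=\min\{\widetilde F/(\widetilde p_T+\pi),M\}$. This function is absolutely continuous, and $|\widetilde w'|\le1+M|\widetilde p_T'|/\widetilde p_T$ almost everywhere on $\{\widetilde p_T>0\}$. Let $\xi=-\partial_t(\widetilde w\widetilde p)/p$. Since $\chi^kp\le\widetilde p$, (10) implies

$$\mathrm P|\xi|^k\lesssim b^{2-k}J_b,\qquad k=2,3.\tag{12}$$

Let $v=(w-\chi\widetilde w)\mathbf 1\{T\in\mathcal I\}$, so that $|v|\le M$. On $\mathcal I$ we have $w\bar p_T=\bar F$ and $0\le w\le M$. Truncation at $M$ cannot increase the distance to $w$, so
$$\widetilde p_T|\widetilde w-w|\le|\widetilde F-w(\widetilde p_T+\pi)|\le|\widetilde F-\bar F|+M|\bar p_T-\widetilde p_T|+M\pi.$$
Moreover, with norms in $L_1[0,1]$,
$$\|\widetilde F-\bar F\|_1\le\mathrm P(1-\chi)+\Delta,\qquad \|\bar p_T-\widetilde p_T\|_1\le\mathrm P(1-\chi)+\Delta\|\widetilde p_T'\|_1.$$
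By (9) and (11),
$$\mathrm P|v|\le M\,\mathrm P(1-\chi)+\int_{\mathcal I}\widetilde p_T|\widetilde w-w|\lesssim\pi.$$
Apply Lemma A.2 to this $v$. The resulting functions satisfy $|\xi_z|\lesssim1/b$ and $\mathrm P|\xi_z|\lesssim\pi/b$. Hence each $\xi_z$ also satisfies (12).

*Step 3: the weights.* Define
$$g_t=-U_t'(T)\chi\widetilde w+U_t(T)\xi+\int_{\mathbb B}U_t(T+bz_1)\xi_z\,dz.$$
We have $U_tw=U_t\chi\widetilde w+U_tv$. Integration by parts in the treatment variable gives
$$\mathrm P[U_t\chi\widetilde w\,\partial_t\phi]=\mathrm P[(-U_t'\chi\widetilde w+U_t\xi)\phi].$$
Lemma A.2 therefore gives $\mathrm I\lesssim b^{\beta-1}\pi$. If $b=b_n$, this is at most $\sqrt{J(b_n)/n}$ by the definition of $b_n$. Otherwise $b\le\ell$, and it is at most $\ell^{\beta-1}$.

Apply Lemma A.3(b) to the first term of $g_t$, and Lemma A.3(a) with (12) to the other two. Since $\sqrt{J_b}\le1/b\le1/\ell+1/\delta$,
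$$\mathrm{II}\lesssim\sqrt{\frac{\log(e/h)}{nh}}+\sqrt{J_b}\,(n^{-1/2}+\ell^\beta)\lesssim\rho_0+r_n.$$
Finally, (12), (9) and $h\gtrsim n^{-1/5}$ give
$$\mathrm{III}\lesssim\frac{n^{-3/5}}h+n^{-3/5}\Big(\frac{J_b}b\Big)^{1/3}\lesssim\frac1{\sqrt{nh}}+\sqrt{\frac{J_b}n}\;n^{-1/10}\pi^{-1/6}\lesssim\rho_0.$$
By (8), $\mathbb E\widehat{\mathcal C}\lesssim\rho_0+r_n$. With Lemma A.1 and Section A.4, this proves Theorem 1 and Theorem 3(b). ∎

## B Proofs of Theorem 2, Theorem 3(c) and Corollary 1

Fix $0<\tau\le\min\{1/10,(t_+-t_-)/3\}$ with $\mathcal T''\subset[2\tau,1-2\tau]$. Let $S$ be uniform on $[\tau,1-\tau]\times[0,1]^{d-1}$, and set
$$T=S_1+E',\qquad Y(t)=\mu(t,S)+\epsilon.$$
Here $|E'|\le\tau$, $\epsilon\sim\mathcal N(0,1)$, and $S,E',\epsilon$ are independent.

The density $p_T$ is nondecreasing on $[0,1-2\tau]$, nonincreasing on $[2\tau,1]$, and equal to $1/(1-2\tau)$ on $[2\tau,1-2\tau]$. Hence A3(a) holds for large $C_0$, whatever the law of $E'$. The Kullback–Leibler divergence between the samples under $\mu$ and under $0$ is $n\mathrm P\mu^2/2$.

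### B.1 Alternatives That Satisfy the Extrapolation Condition

**Lemma B.1.** Let $\psi$ have $\beta$-Hölder norm $O(1)$ on $[-1,1]$, and suppose that $n\mathbb E\psi(E')^2\lesssim1$. There are two models with the above design, both satisfying A1 and A2, such that every estimator of $m$ or of $\theta$ has sup-norm error $\gtrsim|\mathbb E\psi'(E')|$ with probability at least $1/3$ under one of them.

*Proof.* Let $\zeta\ge0$ be a fixed smooth nonzero function supported in the middle third of $\mathcal T'$. Put $\phi(t,s)=\psi(t-s_1)\zeta(s_1)$. The densities of $T$ and $S_1$ equal the same constant on $\mathcal T'$, so
$$\vartheta(t):=\mathbb E[\partial_t\phi(X)\mid T=t]=\mathbb E[\psi'(E')\zeta(t-E')].$$
This function is supported in $\mathcal T'$, and its derivatives of each fixed order are $O(1)$. Set $m_1(t)=\mathrm P\phi+\mathbb E\int_T^t\vartheta$.

We now change $\phi$ outside the support of $X$ so that (2) holds. Let $q$ be a smooth function with values in $[0,1]$, equal to $0$ on $[-\tau,\tau]$ and to $1$ outside $[-2\tau,2\tau]$. Then $\mathbb Eq(t-S_1)\ge1/2$. Define
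$$\mu_1(t,s)=\phi(t,s)+\{m_1(t)-\mathbb E\phi(t,S)\}\,\frac{q(t-s_1)}{\mathbb Eq(t-S_1)}.$$
This function has Hölder norm $O(1)$ and dose-response curve $m_1$. On the support of $X$, $\mu_1=\phi$ and $\partial_t\mu_1=\partial_t\phi$. Also $m_1'=\vartheta$ and $\mathbb Em_1(T)=\mathrm P\phi$. Therefore (2) holds.

For a small constant $c$, the regressions $0$ and $c\mu_1$ satisfy A2. By Pinsker's inequality, their sample laws are within $1/3$ in total variation. Furthermore,
$$m_1(t_+)-m_1(t_-)=\int_{\mathcal T'}\vartheta=\mathbb E\psi'(E')\int\zeta.$$
So both the curves and their derivatives are separated by $\gtrsim|\mathbb E\psi'(E')|$. The error probabilities of any test between the two laws sum to at least $2/3$, which proves the lemma. ∎

If $E'=\pm\tau$, we may take $\psi(\pm\tau)=0$ and $\psi'(\pm\tau)=1$. The two models then have the same observed law and different curves, as claimed in Section 3.1.

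### B.2 Proof of Theorem 2 and Theorem 3(c)

Let $a=\tau\delta$ and $p_0(x)=30a^{-5}x^2(a-x)^2\mathbf 1_{[0,a]}(x)$. Take $\nu$ to be the law of $S$.

First let $E'$ have density $p_0$. Moving toward $a/2$ by at most $a/4$ reduces $p_0$ by at most a constant factor, so A3(b) holds with the segment. The radius $R$ is at least a constant times the distance from $E'$ to $\{0,a\}$. Thus $J_{\mathrm P}\lesssim\delta^{-2}\le J$ for every profile. Steps 1 and 2 use this design.

*Step 1: the terms with logarithms.* Take $k_*\asymp1/h$ disjointly supported translates $\zeta_k(t)=ch^\beta\zeta_0((t-t_k)/h)$ of a fixed smooth bump, all inside $\mathcal T'$. Additive regressions satisfy (2).

For the alternatives $\mu=\zeta_k(t)$, the divergences from $\mu=0$ are $O(c^2nh^{2\beta+1})$. We take $h$ to be a small multiple of $h_n$.

For the alternatives $\mu=\zeta_k(t)-\zeta_k(s_1)$,
$$\mathrm P\mu^2=\mathbb E\{\zeta_k(S_1+E')-\zeta_k(S_1)\}^2\lesssim\delta^2\|\zeta_k'\|_2^2\lesssim c^2\delta^2h^{2\beta-1}.$$
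Here we take $h$ to be a small multiple of $h_\delta$.

In both cases $k_*\ge2$, and all divergences are at most $10^{-3}\log k_*$ when $c$ is small. Under these conditions, Theorem 2.5 of Tsybakov (2009) states that any estimator errs by at least half the minimal pairwise separation, with probability greater than $1/3$, under one of the hypotheses. The first family gives the rates $h_n^{\beta-j}$ for $j=0,1$. The second gives $h_\delta^{\beta-1}$ for $j=1$.

*Step 2: the case $b_n=\delta$.* Apply Lemma B.1 with $\psi(x)=x\min\{1,(n\delta^2)^{-1/2}\}$. This gives the lower bound $\min\{1,(n\delta^2)^{-1/2}\}$ for both targets. It equals $\sqrt{J(b_n)/n}$ when $b_n=\delta\ge n^{-1/2}$. It also proves the assertion for $\delta<n^{-1/2}$.

*Step 3: the case $b_n<\delta$.* Put $\pi=b_n^2J(b_n)\le1$, so that $n\pi b_n^{2\beta}=1$. Let $b'=\tau'b_n$, where $\tau'$ is a sufficiently small multiple of $\tau$. Give $E'$ the density
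$$p_1(x)=(1-\pi)\,p_0(-x)+\pi c_1\,p_0(x)\{1+\tfrac12\sin(x/b')\},$$
where $c_1\in[2/3,2]$ normalizes the second component.

On each side of zero, $p_1$ is within a factor of three of a multiple of $p_0(|x|)$. So A3(b) holds as before. Let $u$ be the distance from $E'$ to $\{-a,0,a\}$. Then $R\gtrsim u$ when $E'<0$, and $R\gtrsim u\wedge b_n$ when $E'>0$. For every $b\le\delta$,
$$J_{\mathrm P}(b)\lesssim\delta^{-2}+\pi(b\vee b_n)^{-2}\le2J(b).$$
The last step uses the monotonicity of $J$ for $b\le b_n$, and that of $b^2J(b)$ for $b>b_n$. Thus A3(c) holds.

Let $\zeta_0\ge0$ be smooth, nonzero and supported in $(0,1)$. Put $\psi(x)=-(b')^\beta\cos(x/b')\zeta_0(x/a)$. Its Hölder norm is $O(1)$, and $n\mathbb E\psi(E')^2\lesssim n\pi b_n^{2\beta}=1$. Integration by parts gives
$$\mathbb E\psi'(E')=\pi c_1(b')^{\beta-1}\Big\{\frac12\int\cos^2(x/b')\,\zeta_0(x/a)\,p_0(x)\,dx+O(b'/a)\Big\}.$$
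The integral equals a positive constant plus $O(b'/a)$, and $b'/a\le\tau'/\tau$ is small. Hence $\mathbb E\psi'(E')\gtrsim\pi b_n^{\beta-1}=\sqrt{J(b_n)/n}$, and Lemma B.1 applies.

The larger of the two terms in $\rho_j$ is at least $\rho_j/2$, so Theorem 2 follows.

For Theorem 3(c), apply Theorem 2 to the midpoint of the band. Under some model, the band covers the truth and its midpoint errs by at least $c\rho_j$ with probability at least $1/3-1/4$. On that event its maximal width is at least $2c\rho_j$. ∎

### B.3 Proof of Corollary 1

Moving toward zero by at most $1/2$ reduces $(1-x^2)^\kappa$ by at most a constant factor. So A3(b) holds with the segment, with $\nu$ the law of $S$ and a constant depending on $\kappa$. Also $R(X)\asymp\delta(1-|E|)$. Thus $J_{\mathrm P}$ does not depend on $f$ or the law of $S$, and

$$J_{\mathrm P}(b)\asymp\delta^{-1-\kappa}\int_0^\delta\frac{u^\kappa\,du}{(u\vee b)^2}\asymp\delta^{-2}\times\begin{cases}(\delta/b)^{1-\kappa},&\kappa<1,\\ \log(e\delta/b),&\kappa=1,\\ 1,&\kappa>1.\end{cases}\tag{13}$$

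Take $J=J_{\mathrm P}$. For $\kappa<1$, the definition of $b_n$ gives $\delta/b_n\asymp(1+n\delta^{2\beta})^{1/(2\beta+1+\kappa)}$. For $\kappa=1$, it gives $\log(e\delta/b_n)\asymp\log(2+n\delta^{2\beta})$. Theorem 1 and (4) now yield the upper bounds.

For the lower bounds, use the design of this appendix with $E'=\delta E$. The calculations in Steps 1 and 2 of Section B.2 use only $|E'|\le\delta$, so they still apply. If $b_n<\delta$, write $b=b_n$ and $u=x+\delta$, and take
$$\psi(x)=-b^\beta(1+u^2/b^2)^{-1/2}.$$
Its Hölder norm is $O(1)$. For $u\ge0$ we have $\psi^2\le b^{2\beta+2}(u\vee b)^{-2}$, so $n\mathbb E\psi(E')^2\lesssim nb^{2\beta+2}J(b)=1$.

Also $\psi'\ge0$ for $u\ge0$, and $\psi'\gtrsim b^{\beta+1}(u\vee b)^{-2}$ for $u\ge b/2$. The range $[b/2,\delta]$ carries a constant fraction of the integral in (13). Therefore $\mathbb E\psi'(E')\gtrsim b^{\beta+1}J(b)=\sqrt{J(b_n)/n}$, and Lemma B.1 completes the proof. ∎
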